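# The Price of Dormant Independence Without the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal diagram is known, an algorithm of Shpitser and Pearl finds a witness for an identifiable dormant independence in polynomial time. We determine what the search costs when the diagram is unknown. The task is to decide whether a positive distribution on $n$ binary variables obeys the equality constraints of some diagram that imposes at least one. In an oracle model that allows conditional independence tests, tests of Verma constraints, and tests of fit to an entire diagram, the number of tests necessary and sufficient is $n^{(2+o(1))n}$. If a supergraph of the true diagram is supplied, the worst case is $n^{(1+o(1))n}$. Under the strong exponential time hypothesis, neither exponent can be lowered by an algorithm that is handed the exact probability table, and a randomized algorithm attains both. On this hypothesis, the problem cannot be solved in time polynomial in the size of the table, although the search for an ordinary conditional independence can.

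## Introduction

A causal diagram with hidden variables can impose equations on the observed distribution that are not conditional independencies [Robins, 1986], [Verma & Pearl, 1990], [Tian & Pearl, 2002]. [Shpitser & Pearl, 2008] explained a class of these Verma constraints as *dormant independencies*, which hold after an identifiable intervention. They showed how to find such independencies in a given diagram in polynomial time. They also used them to remove some extraneous edges from a *valid graph*, one known to contain every true edge. They left open how to proceed when no graph is available.

The constraints themselves are now well understood. They define the nested Markov model [Richardson et al., 2023], which captures every equality constraint in the discrete case [Evans, 2018]. The pairs of variables that carry a constraint have been characterized [Shpitser, Evans, & Richardson, 2018], [Evans, 2021]. The closest work on induction tests edges by dividing the distribution by conditionals [Shpitser, Richardson, & Robins, 2009], or searches over diagrams with a score [Shpitser et al., 2012].

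We ask how efficient any such method can be. We study the most basic question of induction: is there any diagram that imposes an equality constraint, and whose equality constraints the data obey? For ordinary conditional independence, $\binom n2 2^{n-2}$ tests settle the corresponding question. One might expect about $n^2 3^n$ tests to settle it for dormant independence, since each other variable is conditioned on, intervened on, or ignored. This count is far too small, because the same dormant independence is expressed by different equations in different diagrams.

We prove three results, all for positive distributions on binary variables.

1. For the tests of Definition 4, the question takes $n^{(2+o(1))n}$ tests with no graph, and $n^{(1+o(1))n}$ tests with a worst-case valid graph. The lower bounds hold for adaptive randomized algorithms and experimentally faithful models.
2. Under the strong exponential time hypothesis, the same exponents bound from below the running time of every algorithm that reads the exact table. For a table with $N=2^n$ entries and no graph, the bound is $N^{(2-o(1))\log\log N}$. A randomized algorithm matches it.
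3. For generic models, $n^{(1+o(1))n}$ tests are necessary and sufficient, in the worst case, to remove from a valid graph every edge whose endpoints carry a constraint in the true diagram, without removing a true edge.

Earlier query lower bounds concern ordinary conditional independence [Geiger, Paz, & Pearl, 1994], [Zhang, Shiragur, & Uhler, 2024], [Franquesa Monés, Zhang, & Uhler, 2026]. They cannot exceed $2^{O(n)}$, the number of such statements. NP-hardness results for structure learning [Chickering, Heckerman, & Meek, 2004] do not exclude time polynomial in the full table. We know of no earlier superexponential lower bound for Verma constraints.

The next section gives a four-variable example. We then set up notation, prove the upper bounds, and construct the hard distributions. The last two technical sections derive the lower bounds and apply them to pruning. Longer proofs are outlined in the text and given in full in the Appendix.

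## One Independence, Many Equations

Consider two diagrams that share the edges $X\to W$, $X\to Z$, $Z\to Y$ and $W\leftrightarrow Y$. The first also has $W\to Z$, and the second has $W\leftrightarrow Z$ instead. In both, $X$ and $Y$ are independent under $do(z)$, and $P_z(x,y)$ is identifiable. The identifying formulas differ:

$$P_z(y|x)=\sum_w P(y|x,w,z)P(w|x)\qquad\text{and}\qquad P_z(y|x)=P(y|x,z).$$

Let the variables take values $\pm1$. For small $\rho,\epsilon>0$ and $\mu\in\{0,\rho\}$, let

$$P(x,w,z,y)=\tfrac1{16}(1+\rho wz)\bigl(1+\epsilon xy(wz-\mu)\bigr).$$

The first formula gives $Y$ the mean $-\epsilon\mu x$, and the second gives it the mean $\epsilon(\rho-\mu)x$. So $\mu=0$ satisfies only the first constraint, and $\mu=\rho$ only the second. To see the independence, a tester must guess the edge between $W$ and $Z$.

Now take several independent pairs $(W,Z)$, and replace $wz-\mu$ by a product of such terms. The dependence on $x$ vanishes exactly when at least one guess is right. A Verma constraint can therefore express a disjunction of statements about edges. Our construction packs $(2-o(1))\,n\log n$ bits into the edges, and forces those bits to satisfy a given list of disjunctions.

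## Preliminaries

Throughout, $\mathbf V$ is a set of $n$ variables with values $\pm1$, distributions on $\mathbf V$ are strictly positive, and logarithms are binary. A *diagram* has directed and bidirected edges and no directed cycle. A pair of nodes may be joined by both kinds of edge. We write $G_R$ for the subgraph induced by $R$, and $Pa(R)$ for the parents of $R$.

A model for $G$ has an independent finite hidden variable on each bidirected edge. Each node is drawn from a conditional distribution given its parents and its incident hidden variables. We say $G$ *generates* the resulting distribution on $\mathbf V$. The model is *experimentally faithful* if, under every intervention, conditional independence implies d-separation.

**Definition 1 (step)** *Let $R'\subsetneq R\subseteq\mathbf V$. Passing from $R$ to $R'$ is a sum step of $G$ if no directed edge leads from $R\setminus R'$ into $R'$. It is a cut step if no bidirected edge joins these two sets. A set is reachable if a sequence of steps leads to it from $\mathbf V$.*

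**Definition 2 (fit)** *$P$ fits $G$ if there are positive functions $q_R(\mathbf v)$, one for each reachable set, with $q_{\mathbf V}=P$ and $q_\emptyset=1$, such that*

- *(F1) $q_R$ depends only on the values of $R\cup Pa(R)$;*
- *(F2) $q_{R'}=\sum_{r\setminus r'}q_R$ for every sum step;*
- *(F3) $q_R=q_{R'}\,q_{R\setminus R'}$ for every cut step.*

*$G$ is restrictive if some distribution does not fit it.*

This is the recursive factorization form of the nested Markov model [Evans & Richardson, 2019], [Richardson et al., 2023]. Every step of a supergraph of $G$ is a step of $G$. Hence a distribution that fits $G$ fits every diagram containing $G$.

The functions $q_R$ are determined by $P$. Fix a topological order. For $U\in R$, let $I$ be the set of nodes of $R$ before $U$, and put $q_R(u|i)=q_{I\cup\{U\}}/q_I$. By (F2), this is a ratio of sums of $q_R$. For a cut step, (F3) gives $q_I=q_{I\cap R'}\,q_{I\setminus R'}$ for every initial segment $I$ of $R$. Telescoping then gives

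$$q_{R'}=\prod_{U\in R'}q_R(u|i).\tag{1}$$

The *closure* $\langle \mathbf B\rangle$ is the largest set $R\supseteq\mathbf B$ such that, in $G_R$, every node has both a directed path and a bidirected path (possibly empty) to $\mathbf B$. For a single node it is the maximum ancestral confounded set of [Shpitser & Pearl, 2008]. Nodes $A,B$ are *densely connected* if $A\in Pa(\langle B\rangle)$, or $B\in Pa(\langle A\rangle)$, or $\langle\{A,B\}\rangle$ is connected by bidirected edges. Otherwise we say that $G$ *separates* them. We use two known facts.

**Theorem 1 (known)** *(a) If $G$ generates $P$, then $P$ fits $G$. (b) If $G$ separates no pair, then every distribution fits $G$.*

Part (a) is due to [Tian & Pearl, 2002], with $q_R=P(r|do(\mathbf v\setminus r))$. For (b), the maximal arid projection of $G$ has the same nested model as $G$ and joins every densely connected pair [Shpitser, Evans, & Richardson, 2018]. Complete graphs have saturated nested models [Richardson et al., 2023].

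Our problem, **Detect**, is to decide whether $P$ fits some restrictive diagram. In **Detect with a valid graph**, we are also given a diagram $G'$ that generates $P$, and ask whether $P$ fits some restrictive subgraph of $G'$.

To describe the available tests, we use truncations, following [Shpitser, Richardson, & Robins, 2009]. For $T\notin\mathbf C$, the *truncation* $(T,\mathbf C)$ replaces the current distribution $P(\mathbf v)$ by the distribution $P(\mathbf v)/\bigl(2P(t|\mathbf c)\bigr)$.

**Definition 3 (truncated independence)** *A truncated independence for the pair $A,B$ states that $A\perp\!\!\!\perp B\,|\,\mathbf C$ after a given sequence of truncations $(T_1,\mathbf C_1),\dots,(T_l,\mathbf C_l)$. Here $l\ge0$, the $T_i$ are distinct, and $B$ belongs to no $\mathbf C_i\cup\{T_i\}$. Its residual is the mean of the product $AB$ after the further truncation $(A,\mathbf C)$.*

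If the statement holds, its residual is zero. We do not require the truncations to be justified by any diagram.

**Definition 4 (test)** *A test is a property of distributions that either always holds or implies some fixed truncated independence. An oracle reports whether $P$ has the property.*

Every conditional independence is a test, and so is every conjunction of tests. The next section shows that "$P$ fits $G$" is a test for every diagram $G$.

## Searching for a Constraint

A constraint is derived by removing nodes from the diagram in stages. We record such a derivation without reference to the diagram.

**Definition 5 (schedule)** *A schedule consists of a total order $\prec$ on $\mathbf V$, a pair $A\prec B$, and a chain*

$$\{U:U\preceq B\}=R_0\supsetneq R_1\supsetneq\dots\supsetneq R_l\ni B.$$

*Each link is labeled "sum" or "cut", and $A$ is dropped at a cut link. A diagram admits the schedule if $\prec$ is a topological order for it, each link is a step of the labeled kind, and $A\notin Pa(R_l)$.*

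**Lemma 1** *Let $\prec$ be any topological order of $G$. If $G$ separates $A\prec B$, then it admits a schedule with this order and pair.*

*Proof:* Start from $R=R_0$ and alternate two operations until neither changes $R$. The first keeps the ancestors of $\{A,B\}\cap R$ in $G_R$, and is a sum step. The second keeps the bidirected component of $B$ in $G_R$, and is a cut step. Let $R^*$ be the final set.

Suppose $A\in R^*$. Then each cut kept a component containing both $A$ and $B$, so no node of $\langle\{A,B\}\rangle$ was ever dropped. Since $R^*$ has the property defining this closure, the two sets are equal. But $R^*$ is bidirected-connected, which contradicts separation.

So $A$ was dropped, necessarily at a cut. Every node of $R^*$ now has a directed and a bidirected path to $B$ within $R^*$. Hence $R^*\subseteq\langle B\rangle$, and $A\notin Pa(R^*)$. □

**Lemma 2** *Each schedule determines a truncated independence for its pair, which holds in every distribution that fits a diagram admitting the schedule. Every such diagram is restrictive.*

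*Proof:* Follow the chain. Let $R$ be the current set, and $\mathbf T$ the set of nodes dropped at cut links so far. We maintain a truncated distribution whose marginal on $\mathbf T\cup R$ is $2^{-|\mathbf T|}q_R$. By (F2), this holds at $R_0$ and is preserved at sum links.

At a cut link, $q_R(u|i)$ is the conditional distribution of $U$ given $\mathbf T$ and the earlier nodes of $R$. Truncate each $U\in R\setminus R'$ given this set. This replaces the factor of $U$ by $1/2$ and leaves the other factors unchanged, so (1) restores the invariant. No truncation involves $B$, since $B$ is last in $R_0$ and is never dropped.

By (F1), the final marginal on $\mathbf T\cup R_l$ does not depend on $a$. Hence $A$ and $B$ are independent given the other nodes of this set.

Finally, let $0<\rho<1$. The distribution $2^{-n}(1+\rho ab)$ is unchanged by truncations that do not involve $B$. Its residual is $\rho$, so it does not fit the diagram. □

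With Theorem 1(b), these lemmas show that a diagram is restrictive exactly when it admits a schedule. They also show that fitting a diagram is a test.

Admitting a schedule only forbids individual edges. So there is a largest diagram that admits it, and this gives the algorithm in Fig. 1.

```
function Find-Pairs(P, G')
INPUT: a distribution P and, optionally, a valid graph G'.
OUTPUT: a set of pairs of variables.

1 If G' is given, fix one of its topological orders and list all
  schedules with that order. Otherwise list all schedules.
2 For each listed schedule, let H be the largest diagram admitting it,
  intersected with G' if G' is given. If P fits H, record the pair
  of the schedule.
3 Return the recorded pairs.
```

Figure 1: An exhaustive search over schedules.

**Theorem 2** *Detect can be solved with $n^24^n(n!)^2$ tests, and Detect with a valid graph with $n^24^n\,n!$ tests. If $P$ is given as a table of rationals of total length $L$, the problems can be solved in bounded-error randomized time $n^{2n}2^{O(n)}L^{O(1)}$ and $n^{n}2^{O(n)}L^{O(1)}$, respectively.*

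*Proof:* Answer yes if **Find-Pairs** records a pair. Every tested diagram is restrictive, by Lemma 2. Conversely, suppose $P$ fits an eligible restrictive diagram. That diagram admits a listed schedule, by Theorem 1(b) and Lemma 1. It is contained in the corresponding $H$, so $P$ fits $H$.

A labeled chain is specified by listing the nodes in order of departure, then choosing break points and labels. So each order has at most $n^24^nn!$ schedules.

To check fit from the table, compute each $q_R$ along one chain using (F2) and (1), and verify Definition 2. There are at most $2\cdot3^n$ steps, so this takes an arithmetic circuit of size $2^{O(n)}$ and depth $O(n^2)$. Carry numerators and denominators separately. Each comparison then asks whether an integer of $2^{O(n^2)}L$ bits is zero. Computing modulo a random prime of $O(n^2+\log L)$ bits answers this with error at most $2^{-n^2}$, as in [Schönhage, 1979]. There are $2^{O(n\log n)}$ comparisons in all. □

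## Hiding a Key in a Constraint

The search in Fig. 1 runs over two orders: the causal order, and the order in which nodes are dropped. We now build diagrams in which both must be guessed.

Fix integers $k,m\ge1$ and $K\ge2$, and a set of *types* $J$, either $\{1,2\}$ or $\{2\}$. The nodes are:

- $X$ and $Y$;
- *selectors* $\mathbf S=\{S_1,\dots,S_r\}$;
- $W_0,\dots,W_m$;
- *ruler nodes* $Z^{\tau,c}_j$, for $\tau\in J$, $1\le c\le k$ and $1\le j\le K-1$.

We extend each ruler with two constants, $Z^{\tau,c}_0=1$ and $Z^{\tau,c}_K=0$, which are not nodes.

**Definition 6 (key)** *A key $d$ assigns a digit $d(i,\tau)\in\{1,\dots,K\}$ to each $1\le i\le m$ and $\tau\in J$. We put $d(0,\tau)=1$. The diagram $G_d$ has the following edges.*

- *Each selector points to every later selector and to every other node.*
- *$X$ points to every $W_i$ and every ruler node.*
- *Each ruler node points to $Y$, and to the ruler nodes that follow it in the lexicographic order of $(\tau,j,c)$.*
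- *The nodes $W_0,\dots,W_m,Y$ are pairwise joined by bidirected edges.*
- *If $j\ge d(i,\tau)$, then $W_i\to Z^{\tau,c}_j$. Otherwise $Z^{\tau,c}_j\to W_i$ for $\tau=1$, and $Z^{\tau,c}_j\leftrightarrow W_i$ for $\tau=2$.*

The first digit of $W_i$ marks its place in the causal order. The second marks the stage at which it is dropped.

**Lemma 3** *$G_d$ is acyclic and separates $X$ and $Y$. All other pairs are adjacent.*

*Proof:* Order the selectors and $X$ first. Next place $W_i$ at position $d(i,1)-\frac12$ among the type 1 ruler nodes, if there are any. Then place the type 2 ruler nodes, and finally $Y$. This order is topological. The claim about adjacency is immediate.

The selectors, $X$ and the type 1 nodes have no bidirected edges, so they lie outside $\langle Y\rangle$. Suppose $\langle Y\rangle$ contains some $W_i$, and choose one with $d(i,2)$ largest. It has a child $Z^{2,c}_j$ in $\langle Y\rangle$, so $j\ge d(i,2)$. That child has a bidirected neighbor $W_{i'}$ in $\langle Y\rangle$, so $d(i',2)>j$. This contradicts the choice of $i$.

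Hence $\langle Y\rangle=\{Y\}$. Now $X$ is not a parent of $Y$, $Y$ has no children, and $X$ has no bidirected edges. So $X$ and $Y$ are separated. □

By Theorem 6 of [Shpitser & Pearl, 2008], all the $G_d$ entail the same identifiable dormant independence: $X$ and $Y$ are independent after intervening on the selectors and ruler nodes.

A *pattern* is a list of between $1$ and $k$ conditions of the form $d(i,\tau)=v$, with distinct indices $i\ge1$. A key *avoids* a set $\Phi$ of patterns if it violates some condition of each pattern.

We encode $\Phi$ in a distribution, which we describe by its *density* $p=2^nP$ relative to the uniform distribution. Let $\chi_D$ be the product of the variables in $D$. A *gadget* is one of the following densities on $\mathbf V\setminus\mathbf S$. Every gadget has its own parameters.

- **Pair gadgets.** We include $1+\rho\chi_D$ for each $D\subseteq\mathbf V\setminus\mathbf S$ of size one or two, other than $\{X,Y\}$.
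- **Guards.** We include $(1+\rho w_i)\bigl(1+\epsilon xy(w_i-\rho)\bigr)$ for each $0\le i\le m$.
- **Product gadgets.** A list of node-disjoint triples $(W_c;Z_c,Z_c')$, indexed by $c$, gives

$$\prod_c\bigl(1+\rho_cw_c(z_c-z_c')\bigr)\cdot\Bigl(1+\epsilon xy\prod_cw_c(z_c+z_c')\Bigr).\tag{2}$$

We include three kinds of product gadget.

- An *anchor* has the single triple $(W_0;Z,0)$. There is one for each ruler node $Z$.
- A *copy gadget* has the single triple $(W_i;Z^{\tau,1}_j,Z^{\tau,c}_j)$. There is one for each $i\ge1$, $\tau\in J$, $1\le j<K$ and $2\le c\le k$.
- There is one *pattern gadget* for each pattern in $\Phi$. If the $c$-th condition is $d(i,\tau)=v$, the $c$-th triple is $(W_i;Z^{\tau,c}_{v-1},Z^{\tau,c}_v)$.

Take $2^r$ at least the number of gadgets, and give each gadget its own address $\mathbf s\in\{\pm1\}^r$. Let $\gamma_{\mathbf s}$ be the gadget at address $\mathbf s$, or $1$ if there is none. With $\theta$ the vector of all parameters, put

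$$p_\theta=\Bigl(1+\rho_0\sum_{i<j}s_is_j\Bigr)\gamma_{\mathbf s}.$$

This is a positive density when all parameters lie in $[0,8^{-n}]$.

**Lemma 4** *Let all parameters lie in $[0,8^{-n}]$. If $d$ avoids $\Phi$, then $G_d$ generates $p_\theta$. For every key $d$, the diagram $G_d$ with $X\to Y$ added generates $p_\theta$.*

*Proof outline:* The selectors tell every node which gadget to produce. In (2), $Y$ needs the factor $x$, which it cannot read. If $d$ avoids $\Phi$, some triple lets us set $W=X\sigma$, for a fair coin $\sigma$ shared with $Y$. Then $Y$ knows $xw=\sigma$. Parity masking of this kind is also used in [Evans, 2021]. □

Each truncated independence $E$ determines a key $d_E$, which does not depend on $\Phi$. Let $\mathbf C(Z)$ be the conditioning set with which $E$ truncates $Z$, or $\emptyset$ if $Z$ is not truncated. Then $d_E(i,\tau)$ is the least $j$ with $W_i\in\mathbf C(Z^{\tau,1}_j)$, or $K$ if there is none. Let $F_E(\theta)$ be the residual of $E$ in $p_\theta$.

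**Lemma 5** *If $d_E$ does not avoid $\Phi$, then $F_E$ has a nonzero Taylor coefficient at $0$ of total degree at most $k+1$.*

*Proof outline:* We expand around the uniform distribution, as in [Evans, 2018], and suppose all these coefficients vanish. The pair gadgets force the pair to be $X,Y$. The guards and anchors force the truncations to act separately at each address and on each triple. The multilinear coefficient of a pattern gadget is then a product over its triples, and it is nonzero if $d_E$ meets every condition of the pattern. □

One explicit choice of $\theta$ makes all these residuals nonzero at once.

**Theorem 3** *Fix $k$, let $n$ be sufficiently large, and let $\Phi$ have $n^{O(1)}$ patterns. In time $2^nn^{O(1)}$, one can compute the rational table of a distribution $P_\Phi$ with these properties.*

- *(a) If $d$ avoids $\Phi$, then $G_d$ generates $P_\Phi$.*
- *(b) For every $d$, the diagram $G_d$ with $X\to Y$ added generates $P_\Phi$.*
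- *(c) A truncated independence $E$ has nonzero residual in $P_\Phi$ unless $d_E$ avoids $\Phi$.*

*In particular, $P_\Phi$ fits a restrictive diagram if and only if some key avoids $\Phi$.*

*Proof outline:* Substitute powers of one variable $t$ for the parameters, so that monomials of low degree stay distinct. This is a standard device in identity testing [Klivans & Spielman, 2001]. Each residual becomes a power series in $t$ with integer coefficients of bounded growth. For small $t$, its first nonzero term dominates. □

## Lower Bounds

When there is no valid graph, we use $J=\{1,2\}$. When there is one, we use $J=\{2\}$, and let $G'$ be the union of all the $G_d$ together with $X\to Y$. This union is acyclic, since for $J=\{2\}$ all the $G_d$ share a topological order. By Theorem 3(b), $G'$ generates every $P_\Phi$. In both cases we write $h=|J|$.

**Theorem 4** *An adaptive randomized algorithm that solves Detect with probability at least $2/3$ needs $n^{(2-o(1))n}$ tests in the worst case. With a valid graph, it needs $n^{(1-o(1))n}$ tests in the worst case. Both bounds hold even if $P$ is promised to come from an experimentally faithful model.*

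*Proof:* Take $k=1$, $K=\lfloor n/\log n\rfloor$ and $r=\lceil3\log n\rceil$, and choose $m$ to make $n$ nodes. There are $O(n^2)$ gadgets, so there are enough addresses. Since $m=n-O(n/\log n)$, the number of keys is $K^{hm}=n^{(h-o(1))n}$.

For a key $d$, let $\Phi_d$ consist of all one-condition patterns that $d$ violates. Only $d$ avoids $\Phi_d$. Let $\Phi_\bot$ consist of all one-condition patterns, so that no key avoids it. Theorem 3 gives distributions $P_d$ and $P_\bot$ with the following properties.

- $G_d$ generates $P_d$, and $P_d$ violates every $E$ with $d_E\ne d$.
- Some $G_d$ with $X\to Y$ added generates $P_\bot$, and $P_\bot$ violates every $E$.

Fix the hidden state spaces of these models, padding each to at least two values. Each residual is a rational function of the model's conditional probabilities. If it is nonzero at one point, it is nonzero almost everywhere. So both properties hold for almost every choice of these probabilities. Almost every choice is also experimentally faithful, by applying to each submodel the theorem that almost all discrete Bayesian networks are faithful [Meek, 1995]. We make such a choice.

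The answer to Detect is yes on each $P_d$, and no on $P_\bot$. A test that implies $E$ fails on $P_\bot$, and on every $P_d$ except possibly the one with $d=d_E$. Any other test always holds.

Fix the random choices of an algorithm that makes at most $Q$ tests. Its run on $P_d$ is identical to its run on $P_\bot$ for all but at most $Q$ keys. Averaging over the random choices and the keys gives $2/3\le1/3+Q/K^{hm}$. □

Theorem 4 leaves open whether a different kind of test, or direct computation with the probabilities, could do better. The next result addresses this.

The *strong exponential time hypothesis* (SETH) states that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas on $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$ [Impagliazzo & Paturi, 2001]. We also use the sparsification lemma [Impagliazzo, Paturi, & Zane, 2001]. For fixed $k$ and $\eta>0$, it rewrites a $k$-CNF formula, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas with $O(\nu)$ clauses each. Grouping variables into blocks of logarithmic size is a standard route to bounds of the form $2^{\Omega(n\log n)}$ [Lokshtanov, Marx, & Saurabh, 2018].

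**Theorem 5** *Assume SETH, and let $P$ be given as a table of rationals of total length $L$. For no $\delta>0$ can Detect be solved in time $n^{(2-\delta)n}L^{O(1)}$, or Detect with a valid graph in time $n^{(1-\delta)n}L^{O(1)}$. The same holds for randomized algorithms under the randomized form of SETH.*

*Proof:* We may assume $\delta<1$. Take a $k$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Let $b=\lfloor\log(\nu/\log^2\nu)\rfloor$ and $K=2^b$. Divide the variables into $\lceil\nu/b\rceil$ blocks of $b$ bits, padding the last block. An assignment to a block is then a digit.

If $h=1$, give each block its own $W_i$. If $h=2$, say that two blocks conflict when some clause meets both, and greedily pair blocks that do not conflict. The unpaired blocks conflict pairwise. There are $O(\nu)$ conflicts, so $O(\sqrt\nu)$ blocks are unpaired. Give each pair of blocks the two digits of one $W_i$, and give each unpaired block its own $W_i$.

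In either case, the blocks that meet a clause belong to distinct $W_i$. For each clause, and each assignment to its blocks that falsifies it, put the corresponding pattern in $\Phi$. There are $O(\nu K^k)$ patterns, so $r=O(\log\nu)$ selectors suffice. Some key avoids $\Phi$ exactly when the formula is satisfiable. By Theorem 3, this happens exactly when $P_\Phi$ is a yes instance. For $h=1$, we use here that every $G_d$ is a subgraph of $G'$.

There are $O(K)=o(\nu/\log\nu)$ ruler nodes. Therefore

$$n=(1+o(1))\frac{\nu}{h\log\nu},\qquad h\,n\log n=(1+o(1))\nu .$$

The length of the table and the time to compute it are both $2^nn^{O(1)}=2^{o(\nu)}$. An algorithm with running time $n^{(h-\delta)n}L^{O(1)}$ would thus decide the formula in time $2^{(1-\delta/h+o(1))\nu}$. Sparsifying with $\eta=\delta/4$ would decide all $k$-CNF formulas in time $2^{(1-\delta/4+o(1))\nu}$, for every $k$. This contradicts SETH. □

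The yes instances are generated by a restrictive diagram, and the no instances violate every truncated independence. So Theorems 4 and 5 also apply if we ask whether $P$ is generated by a restrictive diagram, or whether it satisfies even one truncated independence.

## Pruning Valid Graphs

The algorithm **Test-Edges** of [Shpitser & Pearl, 2008] makes at most one test per edge, and can leave extraneous edges in place. We can now determine the cost of a complete version.

Let the true diagram $G$ be a subgraph of the input $G'$, and let its hidden variables have at least two values each. Call a pruning algorithm *complete* if the following holds for every such $G$, every choice of hidden state spaces, and almost every choice of conditional probabilities. The algorithm removes no edge of $G$, and it removes every edge of $G'$ whose endpoints $G$ separates.

**Theorem 6** *Complete pruning can be done with $n^24^nn!$ tests, and requires $n^{(1-o(1))n}$ tests in the worst case.*

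*Proof:* Remove all edges between the pairs returned by **Find-Pairs**$(P,G')$. By Theorem 1(a) and Lemma 1, every pair that $G$ separates is returned.

If $A,B$ are adjacent in $G$, then $G$ generates the density $1+\rho ab$. Every truncated independence for this pair has residual $\rho$ there, and hence has nonzero residual almost everywhere. By Lemma 2, the pair is almost never returned.

For the lower bound, use the models from the proof of Theorem 4 with $J=\{2\}$, chosen outside the algorithm's exceptional null sets. A complete algorithm must remove $X\to Y$ on every $P_d$ and keep it on $P_\bot$. That proof shows that telling these cases apart takes $n^{(1-o(1))n}$ tests. □

## Conclusions

The efficiency of reasoning with dormant independence depends on knowing the diagram. Without it, a search must in the worst case guess both a causal order and an order of elimination, and each costs a factor of $n^{(1+o(1))n}$. A valid graph supplies the first order but need not help with the second. These bounds are unconditional for the tests of Definition 4, and hold under SETH for algorithms that read the exact table.

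Our hard diagrams are dense, and the explicit distributions violate constraints only by exponentially small amounts. We have not determined the cost of the search for sparse diagrams, or when every violation is promised to be large.

## Appendix

**Lemma 4** *Let all parameters lie in $[0,8^{-n}]$. If $d$ avoids $\Phi$, then $G_d$ generates $p_\theta$. For every key $d$, the diagram $G_d$ with $X\to Y$ added generates $p_\theta$.*

*Proof:* The selectors form a complete directed graph, so they can be given any joint distribution. They are parents of all other nodes, and each hidden variable can carry an independent component for each gadget. It therefore suffices to generate each gadget separately. Nodes that do not occur in a gadget are independent fair coins.

*Pair gadgets.* These involve one node or two adjacent nodes (Lemma 3), which can be given any joint distribution.

*Guards.* Let $X$ be a fair coin. Let the hidden variable $\sigma$ on $W_i\leftrightarrow Y$ be $0$ with probability $\rho$, and a fair sign otherwise. Put $W_i=1$ if $\sigma=0$, and $W_i=X\sigma$ otherwise. Then $W_i$ has mean $\rho$ and is independent of $X$.

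Given $x$ and $w_i$, the mean of $\sigma$ is $x(1-\rho)/(1+\rho)$ if $w_i=1$, and $-x$ if $w_i=-1$. Both values equal $x(w_i-\rho)/(1+\rho)$. Drawing $Y$ with mean $\epsilon(1+\rho)\sigma$ produces the guard.

*Product gadgets.* Let $X$ be a fair coin, and consider one triple $(W;Z,Z')$. Call a ruler entry *late* if it is a child of $W$ or the constant $0$, and *early* otherwise. We generate the factor $1+\rho w(z-z')$ in three stages.

1. The early nodes are independent fair coins, which is their correct marginal. An early node of type 1 is a parent of $W$. An early node of type 2 copies the hidden variable that it shares with $W$. Either way, $W$ can read it.
2. Draw $W$ from its conditional distribution given the early nodes, using only randomness stored on $W\leftrightarrow Y$.
3. Draw the late nodes in order, each from its conditional distribution given the nodes of the triple already drawn. The required edges exist, because in each of our triples an early node has a smaller index $j$ than a late node.

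Do this independently for all triples. Now $Y$ reads the ruler nodes and the randomness of stage 2, so it can compute each $w(z+z')$. If $X\to Y$ is present, draw $Y$ with mean $\epsilon x\prod_cw_c(z_c+z'_c)$. This proves the second claim.

Suppose now that $d$ avoids $\Phi$. Call a triple *quiet* if its two ruler entries are both early or both late. Anchor and copy triples are quiet. The triple for the condition $d(i,\tau)=v$ is quiet exactly when $d$ violates that condition. So every product gadget has a quiet triple. Choose one, and add a fair coin $\sigma$ to its edge $W\leftrightarrow Y$.

- If both entries are late, they have mean zero, so $W$ is a fair coin in stage 2. Put $W=X\sigma$ instead.
- If both are early, then $W$ is conditionally a fair coin when $z=z'$. In that event put $W=X\sigma$ instead. When $z\ne z'$ we have $z+z'=0$, and we leave stage 2 unchanged.

The distribution of the triple given $X$ is unchanged, and in every case $xw(z+z')=\sigma(z+z')$. So $Y$ can compute its required mean without reading $X$. □

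**Lemma 5** *If $d_E$ does not avoid $\Phi$, then $F_E$ has a nonzero Taylor coefficient at $0$ of total degree at most $k+1$.*

*Proof:* Assume that all these coefficients vanish. We show that $d_E$ avoids $\Phi$. "The truncations" below include the final truncation $(A,\mathbf C)$ of Definition 3. None involves $B$, and only $A$ can be truncated twice.

Write $\mathbb E$ for the uniform average, and $f_{\mathbf C}$ for the uniform average of $f$ over the variables outside $\mathbf C$. The truncation $(T,\mathbf C)$ acts on densities by

$$p\mapsto p\,p_{\mathbf C}/p_{\mathbf C\cup\{T\}}.\tag{3}$$

It sends $1+\rho f+O(\rho^2)$ to $1+\rho(f+f_{\mathbf C}-f_{\mathbf C\cup\{T\}})+O(\rho^2)$. In the expansion of $f$ in the basis $\chi_D$, this deletes exactly the terms with $T\in D\subseteq\mathbf C\cup\{T\}$. Call $D$ *erased* if it satisfies this condition for one of the truncations.

*Step 1: the pair is $X,Y$.* The indicator $g$ of an address has coefficient $\pm2^{-r}$ on $\chi_{S'}$ for every $S'\subseteq\mathbf S$. Suppose $\{A,B\}\ne\{X,Y\}$. If both are selectors, consider $\rho_0$. Otherwise consider the parameter of the pair gadget for $\{A,B\}\setminus\mathbf S$. The term of $p_\theta$ linear in this parameter has a nonzero coefficient on $\chi_{\{A,B\}}$. This set contains $B$, so it is not erased. Hence $F_E$ has a nonzero linear coefficient, a contradiction.

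From now on, consider one guard or product gadget at a time, with address indicator $g$, and set all other parameters to zero. The density has the form $p^0(1+\epsilon gxyf)$, where $p^0$ and $f$ involve neither $x$ nor $y$. Averaging over $B$ gives $p^0$, and the truncations depend only on this average. So they yield $q\,(1+\epsilon gxyf)$, where $q$ is the result of applying them to $p^0$. At no stage does $q$ involve $x$ or $y$, so truncations of $A$ have no effect. The residual is

$$F_E=\epsilon\,\mathbb E[qgf].\tag{4}$$

*Step 2: guards.* Here $p^0=1+\rho gw_i$ and $f=w_i-\rho$. Let $u$ be the number of sets $S'\subseteq\mathbf S$ for which $S'\cup\{W_i\}$ is not erased. The coefficient of $\epsilon\rho$ in (4) is $4^{-r}u-2^{-r}$. Hence $u=2^r$, and none of these sets is erased. It follows that no $W_i$ is truncated, and no selector is truncated given a set containing some $W_i$.

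*Step 3: anchors.* Here $p^0=1+\rho gw_0z$ and $f=w_0z$. The coefficient of $\epsilon\rho$ is $4^{-r}$ times the number of sets $S'\cup\{W_0,Z\}$ that are not erased. So $\mathbf S\cup\{W_0,Z\}$ is erased. By Step 2, only a truncation of $Z$ can erase it. Thus every ruler node $Z$ is truncated exactly once, and $\mathbf S\subseteq\mathbf C(Z)$.

*Step 4: arbitrary product gadgets.* Compute with power series modulo the squares $\rho_c^2$. We claim that at every stage the image of $p^0$ is congruent to

$$\prod_c\bigl(1+\rho_c\,g\,w_c(\kappa_cz_c-\kappa_c'z_c')\bigr).\tag{5}$$

Here $\kappa_c=0$ if $Z_c$ is a node that has already been truncated and $W_c\in\mathbf C(Z_c)$. Otherwise $\kappa_c=1$. We define $\kappa_c'$ in the same way from $Z'_c$.

The claim holds initially. Only truncations of selectors and ruler nodes need to be checked.

- When a selector is truncated, both averages in (3) are taken over all the $W_i$, by Step 2. Both are congruent to $1$, so (5) is unchanged.
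- When a ruler node $Z$ is truncated, both averages hold $\mathbf S$ fixed, by Step 3. Given $\mathbf s$, the factors of (5) involve disjoint variables, so (3) acts on each factor separately. Factors without $Z$ are unchanged. For a factor containing $Z$, the first-order rule is exact modulo $\rho_c^2$. It deletes the term $gw_cz$ if $W_c\in\mathbf C(Z)$, and changes nothing else.

This proves the claim.

Put $\beta(W,Z)=1$ if $Z$ is the constant $1$, or is a node with $W\notin\mathbf C(Z)$. Otherwise put $\beta(W,Z)=0$. In each triple $\mathbb E[z_cz'_c]=0$, and after all truncations $\kappa_c\,\mathbb E[z_c^2]=\beta(W_c,Z_c)$, and likewise for $Z'_c$. Substitute (5) into (4), with $f=\prod_cw_c(z_c+z'_c)$. The coefficient of $\epsilon\prod_c\rho_c$ is

$$2^{-r}\prod_c\bigl(\beta(W_c,Z_c)-\beta(W_c,Z'_c)\bigr).\tag{6}$$

This monomial has degree at most $k+1$, so (6) vanishes.

*Step 5: decoding.* Applied to the copy gadgets, (6) shows that $\beta(W_i,Z^{\tau,c}_j)$ does not depend on $c$. So if $d_E(i,\tau)=v$, then $\beta(W_i,Z^{\tau,c}_{v-1})=1$ and $\beta(W_i,Z^{\tau,c}_v)=0$ for every $c$. If $d_E$ met all the conditions of some pattern, (6) would equal $2^{-r}$ for that pattern's gadget. Hence $d_E$ avoids $\Phi$. □

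**Theorem 3** *Fix $k$, let $n$ be sufficiently large, and let $\Phi$ have $n^{O(1)}$ patterns. A table $P_\Phi$ with properties (a)–(c) can be computed in time $2^nn^{O(1)}$. It fits a restrictive diagram if and only if some key avoids $\Phi$.*

*Proof:* Let the parameters be $\theta_1,\dots,\theta_M$, where $M=n^{O(1)}$. Put $\Delta=k+1$, $\Lambda=\Delta M^\Delta+1$ and $e^*=(\Delta+1)\Lambda^\Delta$. Define

$$e_i=\Lambda^\Delta+\sum_{l=1}^{\Delta}i^l\Lambda^{l-1},\qquad\theta_i(t)=2^nt^{e_i}.$$

For a multiset of at most $\Delta$ indices, the sum of the $e_i$ is less than $e^*$. Its digits in base $\Lambda$ are the size of the multiset and its first $\Delta$ power sums. By Newton's identities, these determine the multiset. Every larger multiset has sum at least $e^*$. So a monomial in $\theta$ of degree at most $\Delta$ shares its power of $t$ with no other monomial.

Suppose $d_E$ does not avoid $\Phi$, and write $F_E(\theta(t))=\sum_ja_jt^j$. By Lemma 5, there is a first nonzero coefficient $a_{j_0}$, and $j_0<e^*$.

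*The coefficients are integers.* Each value of $p_\theta$ is an integer polynomial in $\theta$ with constant term $1$. Hence $p_{\theta(t)}-1$ takes values in $2^nt\,\mathbb Z[t]$, and its coefficients in the basis $\chi_D$ lie in $t\,\mathbb Z[t]$. Functions of the form $1+\sum_Dc_D\chi_D$ with $c_D\in t\,\mathbb Z[[t]]$ are closed under products, reciprocals and averaging. They are therefore closed under (3). The residual is one of the coefficients $c_D$.

*The coefficients grow slowly.* For complex $|t|\le16^{-n}$ we have $|\theta_i(t)|\le8^{-n}$, so $|p_{\theta(t)}-1|=O(n^28^{-n})$ everywhere. If a function is everywhere within $\lambda\le1/10$ of $1$, its image under (3) is within $(3\lambda+\lambda^2)/(1-\lambda)\le4\lambda$ of $1$. There are at most $n$ truncations. So for large $n$, no denominator vanishes, and the residual is holomorphic and bounded by $1$ on this disc. Cauchy's estimate gives $|a_j|\le16^{nj}$.

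Now take $t=16^{-n(e^*+2)}$, which does not depend on $E$. Then

$$\sum_{j>j_0}|a_j|t^j\le2(16^nt)^{j_0+1}<t^{j_0}\le|a_{j_0}|t^{j_0},$$

so the residual is nonzero.

Put $P_\Phi=2^{-n}p_{\theta(t)}$. We have proved (c), and Lemma 4 gives (a) and (b). Since $e^*=n^{O(1)}$, each table entry has $n^{O(1)}$ bits and can be computed in polynomial time.

If some key $d$ avoids $\Phi$, then $P_\Phi$ fits $G_d$, which is restrictive by Lemmas 1–3. If no key does, then $P_\Phi$ violates every truncated independence. By Theorem 1(b) and Lemmas 1 and 2, it then fits no restrictive diagram. □
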